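# A sharp threshold for Nash equilibria in the hierarchical control of a degenerate parabolic equation with nonlocal coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Stackelberg–Nash problem of Límaco, Barreira, Silva and Yapu for a weakly degenerate parabolic equation with diffusion coefficient $a(x)\ell(\int y\,dx)$, and we determine how large the leader can be before the followers' equilibrium may disappear. Here $\ell$ is any nonconstant, uniformly positive $C^2$ function that is bounded together with its first two derivatives, and the followers have a common large weight $\mu$. Among data of size $O(\log\mu)$, the threshold is reached when the total mass added or removed by the leader equals $(\log\mu)/(2\kappa)$, where $\kappa=\sup|\ell'|/\ell$. Below any fixed fraction of this value there is a unique Nash equilibrium. At any larger multiple, if the followers share an observation set meeting the leader's control set, we construct data for which a quasi-equilibrium is driven to zero but no Nash equilibrium exists. The followers' control sets are arbitrary. For leaders of zero spatial mean and followers with a common control set, we also find the threshold in two geometries, where it depends explicitly on the degeneracy.

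**MSC Classification (2020):** Primary: 35K65, 91A23; Secondary: 93B05, 93C10.

**Keywords:** Degenerate parabolic equations, nonlocal diffusion, Stackelberg–Nash strategies, nonexistence of equilibria.

## 1 Introduction

Fix $T>0$, put $Q=(0,1)\times(0,T)$, and write $\langle y\rangle=\int_0^1y\,dx$. We study the game governed by

$$
\begin{cases}
y_t-\ell(\langle y\rangle)\,(a(x)y_x)_x=h1_{\mathcal O}+v^11_{\mathcal O_1}+v^21_{\mathcal O_2}&\text{in }Q,\\
y(0,t)=y(1,t)=0&\text{on }(0,T),\\
y(\cdot,0)=y_0&\text{in }(0,1).
\end{cases}\tag{1.1}
$$

The control $h$ is the leader and $v^1,v^2$ are the followers. All three are square integrable, and all control and observation sets are nonempty open subsets of $(0,1)$. The initial state belongs to the space $H^1_a$ recalled in Section 2. The function $a\in C([0,1])\cap C^1((0,1])$ is weakly degenerate:

$$
a(0)=0,\qquad a>0\ \text{ and }\ 0\le xa'\le Ka\ \text{ in }(0,1],\qquad K<1.\tag{1.2}
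$$

Since the data will be large, we assume throughout that $\ell\in C^2(\mathbb R)$ is nonconstant, that $\ell'$ and $\ell''$ are bounded, and that

$$
\ell_0:=\inf\ell>0,\qquad \ell_1:=\sup\ell<\infty.\tag{1.3}
$$

We set $\kappa=\sup|\ell'|/\ell>0$.

If $y$ is a population density, the factor $\ell$ makes the dispersal rate respond to the total population. A follower who changes that total therefore changes the speed of the whole process. Given targets $y_{i,d}\in L^2(\mathcal O_{i,d}\times(0,T))$ and constants $\alpha_i,\mu_i>0$, the cost of follower $i$ is

$$
J_i=\frac{\alpha_i}{2}\int_0^T\!\!\int_{\mathcal O_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}{2}\int_0^T\!\!\int_{\mathcal O_i}|v^i|^2\,dx\,dt.\tag{1.4}
$$

**Definition 1.1.** Let $y_0$, $h$ and the targets be fixed. A pair $(v^1,v^2)$ is a *Nash equilibrium* if each $v^i$ minimizes $J_i$ over $L^2(\mathcal O_i\times(0,T))$ when the other control is frozen. It is a *Nash quasi-equilibrium* if each $v^i$ is a critical point of that problem.

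This hierarchy goes back to Díaz and Lions [6]. Exact controllability within it was obtained in [3], and degenerate equations were treated in [2]. For nonlinear equations one usually controls a quasi-equilibrium first, and then takes $\mu_i$ large to make it an equilibrium. In [3, Proposition 1.4] and [12, Theorem 2.2], which concern semilinear and quasi-linear equations, the stated condition on $\mu_i$ is linear in the norm of the leader. For recent extensions see [9, 11].

Equation (1.1) was studied by Límaco, Barreira, Silva and Yapu [10] under the assumption

$$
\mathcal O_{1,d}=\mathcal O_{2,d}=:\mathcal O_d,\qquad \mathcal O_d\cap\mathcal O\ne\emptyset.\tag{1.5}
$$

They obtain local null controllability with a quasi-equilibrium [10, Theorem 1.3], its equilibrium property for large $\mu_i$ [10, Proposition 1.4], and well-posedness of the optimality system for small data [10, Proposition 2.1]. Their bound on the second derivative of the tracking cost is again linear in $\|h\|$.

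The distinction between the two notions of equilibrium is also examined, for stationary problems, in [7]. On the negative side, [5, 13] show that nonlinear tracking problems with one player can have several minimizers. We know of no earlier nonexistence example, or sharp threshold, for (1.1).

We measure the data by

$$
N=\|y_0\|_{H^1_a}+\|h\|+\|y_{1,d}\|+\|y_{2,d}\|,\qquad \mathcal M(h)=\int_0^T\Big|\int_{\mathcal O}h\,dx\Big|\,dt,
$$

where unlabelled norms are $L^2$ norms. We call $h$ *neutral* if $\mathcal M(h)=0$. States belong to $X=H^1(0,T;L^2)\cap L^2(0,T;H^2_a)$. Our main result is the following example.

**Theorem 1.2.** *Assume (1.5), with $\mathcal O_1,\mathcal O_2$ arbitrary, and let $\delta>0$. There is $C$ such that, for $\mu_1=\mu_2=\mu$ sufficiently large and $y_0=0$, one can find a leader $h$ and targets vanishing near $t=T$ with*

$$
\mathcal M(h)\le\frac{1+\delta}{2\kappa}\log\mu,\qquad N\le C\log\mu,
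$$

*for which the following statements hold.*

*(i) There is a Nash quasi-equilibrium whose state $y_*$ satisfies $y_*(\cdot,T)=0$.*

*(ii) There is no Nash equilibrium.*

*(iii) For the same initial state and targets, no leader at all has a Nash equilibrium whose state satisfies $\|y-y_*\|_X\le\mu^{-\delta}$.*

To state the converse, let $E_\nu$ solve $(aE_\nu')'=\nu E_\nu$ with $E_\nu(0)=E_\nu(1)=1$, and put

$$
\omega(R)=\inf_{\nu>0}\Big\{\ell_1T\nu+\frac{\kappa\ell_1\sqrt T}{\ell_0}\,R\,\|E_\nu\|_{L^2(\mathcal O)}\Big\}.
$$

This function is nondecreasing, and $\omega(R)=o(R)$ as $R\to\infty$ by Lemma A.1.

**Theorem 1.3.** *For arbitrary control and observation sets there is $C$, independent of the data and of $\mu_1,\mu_2$, such that the game has exactly one Nash equilibrium whenever*

$$
\min(\mu_1,\mu_2)\ge C(1+N)^{11}\exp\big(2\kappa\mathcal M(h)+2\omega(\|h\|)\big).\tag{1.6}
$$

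*It is also the only quasi-equilibrium with $\|v^1\|,\|v^2\|\le1$.*

If $N=O(\log\mu)$ and $\mathcal M(h)\le\frac{1-\delta}{2\kappa}\log\mu$, then (1.6) holds for $\mu_1=\mu_2=\mu$ large. Thus the constant $2\kappa$ is optimal in both theorems.

For $\mu_1=\mu_2=\mu$, let $R(\mu)$ be the supremum of the radii $R$ such that all data with $N\le R$ admit a Nash equilibrium. Since $\mathcal M(h)\le\sqrt T\,N$, the two theorems give its order.

**Corollary 1.4.** *Under (1.5), $R(\mu)\asymp\log\mu$ as $\mu\to\infty$.*

In particular, no condition on $\mu$ that is polynomial in the data makes every null-controlled quasi-equilibrium an equilibrium. This does not contradict the local statements of [10], where the leader is small.

Define $R_0(\mu)$ like $R(\mu)$, but allowing only neutral leaders. This radius is larger, and it depends on the degeneracy.

**Theorem 1.5.** *Assume (1.5) and $\mathcal O_1=\mathcal O_2$, and let $\mu\to\infty$.*

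*(i) If $\overline{\mathcal O}\subset(0,1)$, then*

$$
\log R_0(\mu)\sim d_a\sqrt{\frac{\log\mu}{2\ell_1T}},\qquad d_a=\inf_{x\in\mathcal O}\min\Big\{\int_0^x a^{-1/2},\int_x^1a^{-1/2}\Big\}.
$$

*(ii) If $a(x)=x^\gamma$ with $0<\gamma<1$, and $\mathcal O=(0,x_0)$ with $x_0<1$, then*

$$
R_0(\mu)\asymp(\log\mu)^{\frac{5-2\gamma}{4-2\gamma}}.
$$

The proofs rest on the observation that a perturbation shifts the intrinsic time $\int\ell(\langle y\rangle)\,dt$, and that the mass supplied by the leader can amplify this shift exponentially. When the amplification is much larger than $\sqrt\mu$, either follower can reverse the outcome at almost no extra cost.

Rescaling time by the diffusivity is a classical device for nonlocal equations (see [4]), and so is the spectral analysis of rank-one nonlocal terms (see [8]). We also use Schmidt's rank-one correction from Lyapunov–Schmidt theory. Lemma A.1(b) is a degenerate version of Varadhan's formula [14].

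**Outline of the paper.** Section 2 proves a sensitivity estimate and Theorem 1.3. Section 3 constructs an unstable trajectory and studies the linearized system along it. Section 4 proves Theorem 1.2, through Lemmas 4.1–4.4, and then Theorem 1.5. Section 5 contains comments and questions. Appendix A estimates $E_\nu$, and Appendix B treats the well-posedness of (1.1).

## 2 Existence and uniqueness below the threshold

### 2.1 Preliminaries

Let $H^1_a$ consist of the absolutely continuous functions on $[0,1]$ that vanish at both ends and satisfy $\sqrt a\,z_x\in L^2$. Let $H_a^2=\{z\in H^1_a:az_x\in H^1\}$. The operator $Az=(az_x)_x$, with domain $H^2_a$, is self-adjoint and negative definite. It comes from a Dirichlet form with domain $H^1_a$, so $e^{tA}$ preserves positivity and $e^{tA}1\le1$. In particular,

$$
1-E_\nu=\nu(\nu-A)^{-1}1,\qquad 0\le E_\nu\le1.
$$

We write $(\cdot,\cdot)$ for $L^2$ products, in space or in space and time according to context. Controls are extended by zero. The norm of $L^2((0,1)\times(s,t))$ is $\|\cdot\|_{s,t}$, and

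$$
\|z\|_{X(s,t)}=\|z_t\|_{s,t}+\|Az\|_{s,t}+\sup_{[s,t]}\|z\|_{H^1_a}.
$$

Let $c(t)\in[\ell_0,\ell_1]$ be continuous. The substitution $\tau=\int c\,dt$ shows that $z_t-cAz=f$ has a unique solution for given $z(s)\in H^1_a$ and $f\in L^2$. The solution is nonnegative for nonnegative data, and

$$
\|z\|_{X(s,t)}\le C\big(\|z(s)\|_{H^1_a}+\|f\|_{s,t}\big),\qquad \|z(t)\|\le\|z(s)\|+\int_s^t\|f\|.\tag{2.1}
$$

Put $\mathcal P(y)=y_t-\ell(\langle y\rangle)Ay$. By Appendix B, $y\mapsto(y(0),\mathcal P(y))$ is a $C^2$ diffeomorphism from $X$ onto $H^1_a\times L^2(Q)$, and the same holds on subintervals. Direct differentiation gives

$$
\mathcal L_y\theta:=\mathcal P'(y)\theta=\theta_t-\ell(\langle y\rangle)A\theta-\ell'(\langle y\rangle)\langle\theta\rangle Ay
$$

and

$$
\|\mathcal P''(y)(\theta,\tilde\theta)\|_{0,t}\le C(1+\|y\|_X)\|\theta\|_{X(0,t)}\|\tilde\theta\|_{X(0,t)}.\tag{2.2}
$$

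### 2.2 The sensitivity estimate

We first bound the flux through the boundary.

**Lemma 2.1.** *Let $z_t-cAz=F$, $z(0)=0$, and $\tau(t)=\int_0^tc$. For every $\nu>0$,*

$$
\int_0^te^{-\nu\tau}c\,|\langle Az\rangle|\,ds\le\int_0^te^{-\nu\tau}(|F|,E_\nu)\,ds.
$$

*Proof.* By splitting $F$ into its positive and negative parts, we may assume $F\ge0$. Then $z\ge0$. Differentiating $\langle e^{rA}z\rangle\le\langle z\rangle$ at $r=0$ gives $\langle Az\rangle\le0$ for almost every time.

Since $A(1-E_\nu)=-\nu E_\nu$, we have $(Az,E_\nu)=\langle Az\rangle+\nu(z,E_\nu)$. Hence

$$
\frac d{dt}\big[e^{-\nu\tau}(z,E_\nu)\big]=e^{-\nu\tau}\big[-c|\langle Az\rangle|+(F,E_\nu)\big].
$$

Integrate and use $(z,E_\nu)\ge0$. ∎

**Proposition 2.2.** *Let $y\in X$, $f=\mathcal P(y)$, $\nu>0$, and*

$$
\rho(t)=\int_0^t\Big[\Big|\frac{\ell'}{\ell}(\langle y\rangle)\,\langle f\rangle\Big|+\ell_1\nu+\frac{\kappa\ell_1}{\ell_0}(|f|,E_\nu)\Big]ds.
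$$

*Then every $\theta\in X$ satisfies*

$$
\sup_te^{-\rho(t)}\|\theta\|_{X(0,t)}\le C(1+\|y\|_X)^3\,\sup_te^{-\rho(t)}\big(\|\theta(0)\|_{H^1_a}+\|\mathcal L_y\theta\|_{0,t}\big),
$$

*with $C$ independent of $y$ and $\nu$. The same estimate holds on subintervals of $[0,T]$.*

*Proof.* Let $W$ be the supremum on the right, and let $D=1+\|y\|_X$. Put $c=\ell(\langle y\rangle)$ and $\tau=\int_0^tc$, and abbreviate $\ell'=\ell'(\langle y\rangle)$. The shift of the intrinsic time is

$$
\sigma(t)=\int_0^t\ell'\,\langle\theta\rangle\,ds.
$$

Define $\theta^0$ and $z$ by

$$
\theta^0_t-cA\theta^0=\mathcal L_y\theta,\quad\theta^0(0)=\theta(0),\qquad z_t-cAz=\sigma f,\quad z(0)=0.
$$

Both $A^{-1}(\theta-\theta^0)$ and $\sigma y-z$ vanish at $t=0$, and $\partial_t-cA$ maps each of them to $\sigma'y$. Therefore

$$
\theta=\theta^0+\sigma Ay-Az.\tag{2.3}
$$

This gives $\sigma'=\ell'(\langle\theta^0\rangle+\sigma\langle Ay\rangle-\langle Az\rangle)$. The equation for $y$ gives $c'=\ell'(c\langle Ay\rangle+\langle f\rangle)$. Hence the flux $\langle Ay\rangle$ cancels in the derivative of $\varsigma=\sigma/c$:

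$$
\varsigma'=\frac{\ell'}c\big(\langle\theta^0\rangle-\langle f\rangle\varsigma-\langle Az\rangle\big).\tag{2.4}
$$

Set $U=e^{-\nu\tau}|\varsigma|$. Since $U(t)\le\int_0^te^{-\nu\tau}|\varsigma'|$, Lemma 2.1 yields

$$
U(t)\le\kappa\int_0^te^{-\nu\tau}|\langle\theta^0\rangle|\,ds+\int_0^t\Big[\Big|\frac{\ell'}c\langle f\rangle\Big|+\frac{\kappa\ell_1}{\ell_0}(|f|,E_\nu)\Big]U\,ds.
$$

By Gronwall's lemma and (2.1),

$$
|\varsigma(t)|\le\kappa\int_0^te^{\rho(t)-\rho(s)}|\langle\theta^0(s)\rangle|\,ds\le CWe^{\rho(t)}.
$$

Now (2.3) and (2.1) give $\|\theta\|_{0,t}\le CDWe^{\rho(t)}$. Finally, consider

$$
\theta_t-cA\theta=\mathcal L_y\theta+\ell'\langle\theta\rangle Ay.
$$

The second estimate in (2.1) gives $\sup_{[0,t]}\|\theta\|\le CD^2We^{\rho(t)}$. The first then gives $\|\theta\|_{X(0,t)}\le CD^3We^{\rho(t)}$. ∎

### 2.3 From quasi-equilibrium to equilibrium

*Proof of Theorem 1.3.* Put $D=1+N$. At any Nash equilibrium, comparison of $v^i$ with $0$ gives $\mu_i\|v^i\|^2\le C(D^2+\|v^j\|^2)$, where $j\ne i$. Once $\min\mu_i$ exceeds a fixed constant, it follows that

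$$
\max_i\|v^i\|\le CD\,(\min\mu_i)^{-1/2}.\tag{2.5}
$$

Under (1.6), every equilibrium therefore lies in $\mathcal B=\{\max_i\|v^i\|\le1\}$.

For $v\in\mathcal B$ the state satisfies $\|y\|_X\le CD$. Choose $\nu$ so that the infimum defining $\omega(\|h\|)$ is attained up to an error $1$. Then

$$
\rho(T)\le\kappa\mathcal M(h)+\omega(\|h\|)+C.
$$

By Proposition 2.2, the derivatives $\theta,\tilde\theta$ of the state in two unit directions have $X(0,t)$ norms at most $CD^3e^{\rho(t)}$. The second derivative $\Theta$ solves $\mathcal L_y\Theta=-\mathcal P''(y)(\theta,\tilde\theta)$ with $\Theta(0)=0$. By (2.2), this source has norm at most $CD^7e^{2\rho(t)}$ on $(0,t)$. A second application of Proposition 2.2 gives $\|\Theta\|_X\le CD^{10}e^{2\rho(T)}$.

Let $I_i$ be the first term of (1.4). We have shown that $I_i$ and its first two derivatives are bounded on $\mathcal B$ by

$$
B=CD^{11}\exp\big(2\kappa\mathcal M(h)+2\omega(\|h\|)\big).
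$$

Suppose $\mu_1,\mu_2\ge2B$. Then $v\mapsto(-\nabla_{v^i}I_i(v)/\mu_i)_{i=1,2}$ is a contraction of $\mathcal B$, so $\mathcal B$ contains exactly one quasi-equilibrium. With the other control frozen, $J_i$ is convex on the unit ball. Outside that ball, $J_i>\mu_i/2\ge B\ge J_i|_{v^i=0}$. Thus this quasi-equilibrium is a Nash equilibrium, and it is the only one. ∎

## 3 The linearized system along an unstable trajectory

From now on we assume (1.5) and $\mu_1=\mu_2=\mu$.

### 3.1 Construction of the trajectory

We use one controllability result, due to Alabau-Boussouira, Cannarsa and Fragnelli [1]. Under (1.2), for each $S>0$ there is $C$ such that every $z_0\in L^2(0,1)$ is steered to zero at time $S$, for the equation $z_\tau-Az=q$, by some $q\in L^2(\mathcal O\times(0,S))$ with $\|q\|\le C\|z_0\|$.

**Lemma 3.1.** *Let $t_1>0$, $z_0\in H^1_a$, and $Y\in H^2_a$ with $AY=0$ outside $\mathcal O$. There is a neutral control that steers the solution of $\mathcal P(y)=h1_{\mathcal O}$ from $z_0$ to $Y$ in a time at most $t_1/2$, with $\|h\|\le C(t_1)(\|z_0\|+\|AY\|)$.*

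*Proof.* Put $S=\ell_0t_1/2$ and consider first $z_\tau-Az=q$. Adding $-AY$ to a null control for $z_0-Y$ steers $z_0$ to $Y$, in any prescribed time.

Fix $b\in C_c^\infty(\mathcal O)$ with $\langle b\rangle=1$. Go from $0$ to $(-A)^{-1}b$ in time $S/3$, stay there for a time $s\in[0,S/3]$ using the control $b$, return to $0$ in time $S/3$, and rest. For this loop, $\int_0^S\langle q\rangle$ equals a constant plus $s$, so it is nonzero for some $s$. By subtracting a multiple of that loop, we may steer $z_0$ to $Y$ with $\int_0^S\langle q\rangle=0$.

Let $M(\tau)=\int_0^\tau\langle q\rangle$. The trajectory $\tilde z=z-Mb$ has the same endpoints. Its control is $\tilde q=q-\langle q\rangle b+MAb$, which has zero mean at almost every time. Finally, set

$$
t(\tau)=\int_0^\tau\frac{ds}{\ell(\langle\tilde z(s)\rangle)},\qquad y(t(\tau))=\tilde z(\tau),\qquad h(t(\tau))=\ell(\langle\tilde z(\tau)\rangle)\,\tilde q(\tau).
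$$

Then $t(S)\le t_1/2$, and each step preserves the required bound. ∎

Fix $\varepsilon\in(0,1/10]$, $t_1\in(0,T/2)$, and $m\in\mathbb R$ with $\ell'(m)\ne0$. Put

$$
t_2=T-t_1,\qquad T_0=t_2-t_1,\qquad c=\ell(m),\qquad k=-\ell'(m)/c,
$$

and define $\lambda$ by

$$
e^{\lambda T_0}=\mu^{1/2+2\varepsilon}.\tag{3.1}
$$

All statements below are for large $\mu$. We write $U\lesssim V$ if $U\le\mu^{o(1)}V$, where the $o(1)$ depends only on $\mu$ and the fixed parameters. Thus fixed powers of $\lambda$ and factors $e^{o(\lambda)}$ are $\lesssim1$.

Let $E=E_{\lambda/c}$, $\chi=1-E$ and $G=(-A)^{-1}1$. By Lemma A.1, $\|E\|\to0$. Suppose that $u\in L^2(\mathcal O)$ satisfies

$$
(u,G)=ckm,\qquad(u,\chi)=\lambda.\tag{3.2}
$$

Then $Y=(-A)^{-1}u/(ck)$ has mass $m$, and it is stationary for the leader $u/k$.

We define a leader $h$ and a trajectory $\bar y$ on $(0,t_2)$, with both followers equal to zero. The trajectory starts at rest, and the neutral control of Lemma 3.1 brings it to $Y$ exactly at time $t_1$. On $(t_1,t_2)$ we take $h=u/k$ and $\bar y=Y$. Then

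$$
\|h\|+\|\bar y\|_{X(0,t_2)}\le C\|u\|.
$$

Write $\mathcal L=\mathcal L_{\bar y}$. On $(t_1,t_2)$,

$$
\mathcal L\theta=\theta_t-cA\theta-\langle\theta\rangle u.\tag{3.3}
$$

Since $cA\chi=\lambda\chi-\lambda$ and $(u,\chi)=\lambda$, on this interval we have

$$
\frac d{dt}(\theta,\chi)=\lambda(\theta,\chi)+(\mathcal L\theta,\chi).\tag{3.4}
$$

In particular, if $\theta(0)=0$ and $\mathcal L\theta=1_{\mathcal O_i\times(t_1,t_2)}$, then

$$
(\theta(t),\chi)=(1_{\mathcal O_i},\chi)\,\frac{e^{\lambda(t-t_1)}-1}{\lambda},\qquad(1_{\mathcal O_i},\chi)\to|\mathcal O_i|.\tag{3.5}
$$

So each follower can excite the instability, wherever its control set lies.

### 3.2 Estimates in the presence of one unstable direction

Since $AG=-1$, the functions $1$ and $G$ are linearly independent on every interval. Fix $b,b_1\in C_c^\infty(\mathcal O\cap\mathcal O_d)$ with

$$
\langle b\rangle=1,\qquad(b,G)=0,\qquad(b_1,G)=ckm.
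$$

For Theorem 1.2 we take

$$
u=\frac{\lambda-(b_1,\chi)}{(b,\chi)}\,b+b_1.
$$

Then (3.2) holds and $u/\lambda\to b$ in $L^2$.

Let $X_0=\{z\in X(0,t_2):z(0)=0\}$, $\mathcal H=L^2((0,1)\times(0,t_2))$, and $g=b(x)1_{(t_1,t_2)}(t)$. For $z\in X_0$, the operator $\mathcal L_{\bar y+z}:X_0\to\mathcal H$ is an isomorphism. Define $\psi_z\in\mathcal H$ by

$$
(g,\theta)=(\psi_z,\mathcal L_{\bar y+z}\theta)\quad\text{for all }\theta\in X_0,
$$

and put $\Lambda=\|\psi_0\|$.

**Proposition 3.2.** *For $\|z\|_{X_0}\le\mu^{-\varepsilon}$, $\theta\in X_0$ and $i=1,2$,*

$$
\|\theta\|_{X_0}\lesssim\|\mathcal L_{\bar y+z}\theta\|+|(g,\theta)|,\tag{3.6}
$$

$$
\Lambda\lesssim\mu^{1/2+2\varepsilon}\lesssim\|\psi_01_{\mathcal O_i}\|,\qquad\|\psi_z-\psi_0\|\lesssim\mu^{-\varepsilon}\Lambda.\tag{3.7}
$$

*Proof.* Apply Proposition 2.2 to $\bar y$. Since $\langle u\rangle\sim\lambda$ and $\omega(C\lambda)=o(\lambda)$, a suitable $\nu$ gives $\rho(t)=\lambda(t-t_1)_++o(\lambda)$ uniformly. Hence

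$$
\sup_te^{-\lambda(t-t_1)_+}\|\theta\|_{X(0,t)}\lesssim\sup_te^{-\lambda(t-t_1)_+}\|\mathcal L\theta\|_{0,t}.\tag{3.8}
$$

In particular, $\|\theta\|_{X(0,t_1)}\lesssim\|\mathcal L\theta\|$ and $\Lambda\lesssim e^{\lambda T_0}$.

By (2.2), the difference $\mathcal L_{\bar y+z}-\mathcal L$ has norm $\lesssim\mu^{-\varepsilon}$, both for the usual norms and for the weighted norms in (3.8). A Neumann series shows that the inverses differ by $\lesssim\mu^{-\varepsilon}$ in the weighted norms. Therefore

$$
\|\psi_z-\psi_0\|\lesssim\mu^{-\varepsilon}e^{\lambda T_0}.\tag{3.9}
$$

Next, let $\Phi=(\lambda-cA)^{-1}u$. We have $\langle\Phi\rangle=(u,\chi)/\lambda=1$, so $\mathcal L(e^{\lambda t}\Phi)=0$ on $(t_1,t_2)$. Also $\|A\Phi\|\le C\lambda$. The contractions $\lambda(\lambda-cA)^{-1}$ converge strongly to the identity, so $\Phi\to b$ in $L^2$ and $(\Phi,\chi)\to1$.

On $(t_1,t_2)$, decompose

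$$
\theta=p\,e^{\lambda(t-t_2)}\frac{\Phi}{(\Phi,\chi)}+\vartheta,\qquad p=(\theta(t_2),\chi).
$$

Then $\mathcal L\vartheta=\mathcal L\theta$ and $(\vartheta(t_2),\chi)=0$. Integrating (3.4) backward gives $|(\vartheta(t),\chi)|\le C\|\mathcal L\theta\|$.

At $t=t_1$, this and (3.8) give $|p|e^{-\lambda T_0}\lesssim\|\mathcal L\theta\|$, and hence $\|\vartheta(t_1)\|_{H^1_a}\lesssim\|\mathcal L\theta\|$. Moreover,

$$
|\langle\vartheta\rangle|\le|(\vartheta,\chi)|+\|E\|\,\|\vartheta\|,\qquad\|u\|\,\|E\|=o(\lambda).
$$

Thus (3.3), (2.1) and Gronwall's lemma give $\|\vartheta\|_{X(t_1,t_2)}\lesssim\|\mathcal L\theta\|$. Pairing the decomposition with $g$, we obtain

$$
(g,\theta)=\frac{\|b\|^2+o(1)}{\lambda}\,p+(g,\vartheta).\tag{3.10}
$$

It follows that $|p|\lesssim|(g,\theta)|+\|\mathcal L\theta\|$. This proves (3.6) for $z=0$, and the general case follows by absorbing $\mathcal L_{\bar y+z}-\mathcal L$.

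Finally, apply (3.10) to the solution in (3.5). It gives $(\psi_0,1_{\mathcal O_i\times(t_1,t_2)})\gtrsim e^{\lambda T_0}$. Together with (3.1) and (3.9), this proves (3.7). ∎

## 4 Nonexistence of equilibria for the nonlinear system

### 4.1 Followers with arbitrary control sets

We use the inverse function theorem in the following quantitative form, which follows from its usual proof by contraction. Let $\mathcal T$ be $C^1$ on the ball of radius $\mu^{-\beta}$, with $\beta\ge0$, and suppose that

$$
\mathcal T(0)=0,\qquad\|\mathcal T'(0)^{-1}\|\lesssim1,\qquad\|\mathcal T'(w)-\mathcal T'(0)\|\lesssim\|w\|.
$$

Then, for each fixed $\beta'>\beta$, the local inverse is defined on the ball of radius $\mu^{-\beta'}$ and its derivative is $\lesssim1$. If $\mathcal T$ is $C^2$ with $\|\mathcal T''\|\lesssim1$, the inverse has the same property.

Put

$$
\phi=\psi_0/\Lambda,\qquad\hat\phi=(1-1/\Lambda)\phi,\qquad\phi_i=\phi1_{\mathcal O_i},\qquad\beta_i=\|\phi_i\|^2.
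$$

By (3.7), $1\lesssim\beta_i\le1$. Elements of $\mathcal H$ are extended by zero for $t>t_2$. For $z\in X_0$, let $F(z)=\mathcal P(\bar y+z)-\mathcal P(\bar y)$. This is the additional force that produces the state $\bar y+z$.

**Lemma 4.1.** *There is a $C^2$ map $Z$ from the ball of radius $\mu^{-3\varepsilon/2}$ in $\mathcal H$ into $X_0$, with $Z(0)=0$ and $\|Z'\|+\|Z''\|\lesssim1$, such that $\Xi(f)=(g,Z(f))$ satisfies*

$$
F(Z(f))=f-\Xi(f)\hat\phi,\qquad\nabla\Xi(0)=\phi.\tag{4.1}
$$

*Moreover, there are numbers $\Lambda_f=(1+o(1))\Lambda$, uniformly in $f$, with*

$$
\psi_{Z(f)}=\Lambda_f\nabla\Xi(f),\qquad(\nabla\Xi(f),\hat\phi)=1-1/\Lambda_f.\tag{4.2}
$$

*Proof.* Let $\mathcal T(z)=F(z)+(g,z)\hat\phi$. Since $(\phi,\mathcal L\theta)=(g,\theta)/\Lambda$, we have

$$
(\phi,\mathcal T'(0)\theta)=(g,\theta).
$$

Hence $|(g,\theta)|\le\|\mathcal T'(0)\theta\|$ and $\|\mathcal L\theta\|\le2\|\mathcal T'(0)\theta\|$. By (3.6), $\|\theta\|_{X_0}\lesssim\|\mathcal T'(0)\theta\|$. As an injective rank-one perturbation of an isomorphism, $\mathcal T'(0)$ is invertible.

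By (2.2), $\|\mathcal T''\|\lesssim1$ on the unit ball. The local inverse $Z$ therefore has the stated bounds, and (4.1) follows.

Put $z=Z(f)$, so that $\|z\|_{X_0}\le\mu^{-\varepsilon}$. Differentiate the first identity in (4.1) and pair it with $\psi_z$. This gives

$$
\nabla\Xi(f)=\psi_z-(\psi_z,\hat\phi)\nabla\Xi(f).
$$

Thus (4.2) holds with $\Lambda_f=1+(\psi_z,\hat\phi)$, and (3.7) gives $\Lambda_f=(1+o(1))\Lambda$. ∎

We next construct a quasi-equilibrium in which the followers push against each other with strength $r=\mu^{-1/2+\varepsilon}$.

**Lemma 4.2.** *The leader $h$ has an extension to $(0,T)$ that is neutral on $(t_2,T)$, and there are targets vanishing near $T$, such that $N\le C\lambda$ and Theorem 1.2(i) holds.*

*Proof.* Consider the following map, defined near the origin of $\mathcal H\times\mathbb R^2$:

$$
(f,s_1,s_2)\longmapsto\big(f-(s_11_{\mathcal O_1}+s_21_{\mathcal O_2})\nabla\Xi(f),\ \Xi(f),\ s_1\big).
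$$

Its derivative at zero is $(f-s_1\phi_1-s_2\phi_2,(\phi,f),s_1)$. This has an inverse of norm $\lesssim1$, because $\beta_2\gtrsim1$. By Lemma 4.1 and the inverse function theorem, the map takes the value $(0,0,r/\beta_1)$ at a point $(f_*,s_1,s_2)$ of norm $\lesssim r$.

Up to errors $\lesssim r^2$, the quantity $(\phi,f_*)$ equals both $\Xi(f_*)=0$ and $s_1\beta_1+s_2\beta_2$. Therefore

$$
s_1\beta_1=r,\qquad|s_1\beta_1+s_2\beta_2|\lesssim r^2.\tag{4.3}
$$

Set $v_*^i=s_i\nabla\Xi(f_*)1_{\mathcal O_i}$ and $\Lambda_*=\Lambda_{f_*}$. By (4.1), the corresponding state on $(0,t_2)$ is $y_*=\bar y+Z(f_*)$, and $(g,y_*-\bar y)=0$.

After $t_2$, use Lemma 3.1 to steer $y_*(t_2)$ to zero, and then take $h=0$. The state vanishes on $[T-t_1/2,T]$, and $\|h\|+\|y_*\|_X\le C\lambda$. On $\mathcal O_d\times(0,T)$ define

$$
y_{i,d}=y_*+\sigma_ig,\qquad\sigma_i=\frac{\mu s_i}{\alpha_i\Lambda_*}.
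$$

By (3.7) and (4.3),

$$
|\sigma_i|\lesssim\mu^{-\varepsilon},\qquad\sigma_1\gtrsim\mu^{-\varepsilon},\qquad\sigma_2<0.\tag{4.4}
$$

In particular, $N\le C\lambda$. Use the subscript $d$ for norms and products on $\mathcal O_d\times(0,T)$. Up to an additive constant,

$$
J_i=\frac{\alpha_i}2\|y-y_*\|_d^2-\frac{\mu s_i}{\Lambda_*}(g,y-y_*)+\frac\mu2\|v^i\|^2.\tag{4.5}
$$

At $(v_*^1,v_*^2)$, the gradient with respect to $v^i$ is $-\frac{\mu s_i}{\Lambda_*}\psi_{Z(f_*)}1_{\mathcal O_i}+\mu v_*^i$. It vanishes by (4.2). ∎

We keep these data for the rest of the subsection. On $(t_2,T)$ the leader is neutral and has norm $O(\lambda)$, so Proposition 2.2 applies there with $\rho=o(\lambda)$. This gives the following stability property.

**(S)** On the unit ball centered at $(y_*(t_2),h1_{\mathcal O})$, the solution map $(y(t_2),\mathcal P(y))\mapsto y\in X(t_2,T)$ has derivative $\lesssim1$.

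**Lemma 4.3.** *For these data there is no Nash equilibrium.*

*Proof.* Suppose that $(v^1,v^2)$ is one, with state $y$. By (2.5) and (2.1), $\|v^i\|\lesssim\mu^{-1/2}$ and $\|y-y_*\|\lesssim1$. Put $\xi_i=(\phi_i,v^i)$. Then

$$
\xi_i^2\le\beta_i\|v^i\|^2.\tag{4.6}
$$

Let $\eta_1=\mu^{-2\varepsilon}$ and $\eta_2=0$. We show that follower $i$ can impose the value $(g,y-y_*)=\eta_i$ by nearly cancelling $\xi_j$, where $j\ne i$.

Let $f_s$ be the restriction of $s\phi_i+v^j1_{\mathcal O_j}$ to $(0,t_2)$. On the interval $|s\beta_i+\xi_j|\le\mu^{-1/2}$ we have $\|f_s\|\lesssim\mu^{-1/2}$. By (4.2),

$$
\Xi(f_s+\eta_i\hat\phi)-\eta_i=\Xi(f_s)-\int_0^{\eta_i}\frac{d\eta}{\Lambda_{f_s+\eta\hat\phi}}.
$$

The right side differs from $s\beta_i+\xi_j$ by

$$
\lesssim\|f_s\|^2+\eta_i/\Lambda\lesssim\mu^{-1/2-4\varepsilon}.
$$

By the intermediate value theorem, it vanishes at some $s$ with $|s\beta_i+\xi_j|\lesssim\mu^{-1/2-4\varepsilon}$. The deviation $\hat v^i=s\phi_i$ then satisfies

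$$
\beta_i\|\hat v^i\|^2=(s\beta_i)^2\le\xi_j^2+\mu^{-1-4\varepsilon+o(1)}.\tag{4.7}
$$

By (4.1), the resulting state on $(0,t_2)$ is $\hat y^i=\bar y+Z(f_s+\eta_i\hat\phi)$. Lemma 4.1 and (S) give

$$
(g,\hat y^i-y_*)=\eta_i,\qquad\|\hat y^i-y_*\|_X\lesssim\eta_i+r\lesssim\mu^{-2\varepsilon}.\tag{4.8}
$$

Multiply the Nash inequality for this deviation by $\beta_i$, and use (4.5)–(4.8):

$$
-\frac{\mu s_i\beta_i}{\Lambda_*}(g,y-y_*)+\frac\mu2\xi_i^2\le-\frac{\mu s_i\beta_i}{\Lambda_*}\eta_i+\frac\mu2\xi_j^2+\mu^{-4\varepsilon+o(1)}.
$$

When we add the two inequalities, the terms $\xi_1^2$ and $\xi_2^2$ cancel. By (4.3),

$$
\frac{\mu r\eta_1}{\Lambda_*}\lesssim\frac{\mu r^2}{\Lambda_*}+\mu^{-4\varepsilon}\lesssim\mu^{-1/2}+\mu^{-4\varepsilon}.
$$

The left side is $\gtrsim\mu^{-3\varepsilon}$. Since $\varepsilon\le1/10$, this is impossible for large $\mu$. ∎

**Lemma 4.4.** *For these targets and $y_0=0$, no leader has a Nash equilibrium with $\|y-y_*\|_X\le\mu^{-2\varepsilon}$.*

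*Proof.* Suppose that such an equilibrium exists. Its total force satisfies $\|\mathcal P(y)-\mathcal P(y_*)\|\lesssim\mu^{-2\varepsilon}$. If follower $i$ switches to zero, the force becomes $\mathcal P(y)-v^i1_{\mathcal O_i}$. Hence $\mu\|v^i\|^2\le C(\lambda^2+\|v^i\|^2)$, and $\|v^i\|\lesssim\mu^{-1/2}$.

Proposition 3.2 applies to $z=(y-\bar y)|_{(0,t_2)}$. Put $w_i=\phi_i/(\psi_z,\phi_i)$. By (3.7), $\|w_i\|\lesssim1/\Lambda$.

Let $\mathcal L_y\theta_i=w_i$ on $(0,T)$, with $\theta_i(0)=0$. Then $(g,\theta_1)=(g,\theta_2)=1$, so (3.6) and (S) give $\|\theta_1-\theta_2\|_X\lesssim1/\Lambda$. The first-order condition of follower $i$ in the direction $w_i$ is

$$
\sigma_i=(y-y_*,\theta_i)_d+\frac\mu{\alpha_i}(v^i,w_i).
$$

Subtracting the two conditions gives $\sigma_1-\sigma_2\lesssim\mu^{1/2}/\Lambda\lesssim\mu^{-2\varepsilon}$. This contradicts (4.4). ∎

**Proof of Theorem 1.2.** Take $t_1=T/3$ and $\varepsilon=\min(\delta/5,1/10)$. Choose $m$ with $|k|>\kappa(1+4\varepsilon)/(1+5\varepsilon)$. The leader is neutral outside $(t_1,t_2)$, so

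$$
\mathcal M(h)=\frac{T_0|\langle u\rangle|}{|k|}=\frac{1+4\varepsilon+o(1)}{2|k|}\log\mu\le\frac{1+\delta}{2\kappa}\log\mu.
$$

Since $\lambda\asymp\log\mu$ and $\mu^{-\delta}\le\mu^{-2\varepsilon}$, Lemmas 4.2–4.4 give the remaining assertions. ∎

### 4.2 Neutral leaders

**Proof of Theorem 1.5.**

*Lower bounds.* In case (i), let $\log R=\beta d_a\sqrt{\log\mu/(2\ell_1T)}$ with $0<\beta<1$. Lemma A.1 gives $2\omega(R)\le(\beta^2+o(1))\log\mu$, while $R=\mu^{o(1)}$. So (1.6) holds for all data with $N\le R$ and a neutral leader. In case (ii), the same argument applies when $R$ is a small multiple of $(\log\mu)^{(5-2\gamma)/(4-2\gamma)}$.

*A neutral unstable trajectory.* We use Section 3.1 with a different $u$. For $\zeta\in C_c^\infty(\mathcal O)$ we have $(E,\zeta)=c\lambda^{-1}(E,A\zeta)$. Hence the unit vectors $E/\|E\|_{L^2(\mathcal O)}$ tend weakly to zero in $L^2(\mathcal O)$.

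Fix a nonzero $\zeta\in C_c^\infty(\mathcal O\cap\mathcal O_d)$. The functions $1,G,\zeta$ are linearly independent in $L^2(\mathcal O)$. The Gram matrix of $1,G,\zeta,E/\|E\|_{L^2(\mathcal O)}$ therefore converges to an invertible matrix. Thus there is $u\in L^2(\mathcal O)$ with

$$
\langle u\rangle=0,\quad(u,G)=ckm,\quad(u,\zeta)=1,\quad(u,E)=-\lambda,
$$

and

$$
\|u\|\le CB,\qquad B:=\lambda/\|E\|_{L^2(\mathcal O)}.
$$

Condition (3.2) holds, and Lemma A.1 gives $B\lesssim1$ in both cases. Extend $h$ by zero after $t_2$, and extend $\bar y$ as the corresponding state. Then $h$ is neutral and $\|h\|+\|\bar y\|_X\le CB$.

*The instability is observed.* The state depends on the followers only through $w=v^1+v^2$. Let $\Sigma(w)$ be the restriction of $y-\bar y$ to $\mathcal O_d\times(0,T)$. For $\|w\|\le1$ we have $\|\Sigma(w)\|\le CB$.

Take $\theta$ as in (3.5) with $i=1$, and put $\Theta(t)=\int_{t_1}^t\theta$. On $(t_1,t_2)$,

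$$
\Theta_t-cA\Theta=\langle\Theta\rangle u+(t-t_1)1_{\mathcal O_1}.
$$

Pairing with $\zeta$ gives

$$
\langle\Theta\rangle=(\theta,\zeta)-c(\Theta,A\zeta)-(t-t_1)(1_{\mathcal O_1},\zeta).
$$

So $\|\langle\Theta\rangle\|_{L^2(t_1,t_2)}\le C(1+\|\theta\|_d)$, and (2.1) gives $\|\Theta(t_2)\|\le CB(1+\|\theta\|_d)$. On the other hand, $(\Theta(t_2),\chi)\gtrsim e^{\lambda T_0}$ by (3.5). Consequently,

$$
\|\Sigma'(0)\|\gtrsim\mu^{1/2+2\varepsilon}.
$$

*The targets.* We can therefore choose $g\in L^2(\mathcal O_d\times(0,T))$ with $\|g\|\le1/\mu$ such that $p=\Sigma'(0)^*g$ has norm $\mu^{-1/2+\varepsilon}$. Put

$$
y_{1,d}=\bar y+\mu g/\alpha_1,\qquad y_{2,d}=\bar y-\mu g/\alpha_2.
$$

Then $N\le CB$. Up to an additive constant, $J_i/\mu$ equals

$$
j_i(v^1,v^2)=\frac{\alpha_i}{2\mu}\|\Sigma(v^1+v^2)\|^2+(-1)^i\big(g,\Sigma(v^1+v^2)\big)+\frac12\|v^i\|^2.
$$

At a Nash equilibrium we would have

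$$
j_1(v^1,v^2)\le j_1(-v^2,v^2)=\tfrac12\|v^2\|^2,\qquad j_2(v^1,v^2)\le j_2(v^1,-v^1)=\tfrac12\|v^1\|^2.
$$

But $j_1+j_2\ge\frac12(\|v^1\|^2+\|v^2\|^2)$, so both inequalities are equalities. Thus $-v^2$ also minimizes $j_1(\cdot,v^2)$, and its first-order condition reads $-v^2=p$. This leads to the contradiction

$$
\tfrac12\mu^{-1+2\varepsilon}=j_1(p,-p)\le j_1(0,-p)\lesssim\mu^{-1}.
$$

*Upper bounds.* We have proved that $R_0(\mu)\le C\lambda/\|E_{\lambda/c}\|_{L^2(\mathcal O)}$. In case (ii), Lemma A.1 bounds this by $C\lambda^{(5-2\gamma)/(4-2\gamma)}$, as required. In case (i), it gives

$$
\log R_0(\mu)\le(d_a+o(1))\sqrt{\frac{(1+4\varepsilon)\log\mu}{2cT_0}}.
$$

We may take $\varepsilon$ and $t_1$ arbitrarily small. Since $\ell$ is nonconstant, we may also take $c=\ell(m)$ arbitrarily close to $\ell_1$ with $\ell'(m)\ne0$. This completes the proof. ∎

## 5 Additional comments and open questions

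### 5.1 Strong degeneracy

The proofs of Theorems 1.2 and 1.3 use only the local form of $A$, the semigroup properties listed in Section 2.1, and linear null controllability. These also hold under the strong degeneracy assumptions of [1], where $1\le K<2$ and the condition at the origin is $(ay_x)(0,t)=0$. Both theorems therefore hold in that setting, with the corresponding spaces and with $E_\nu=1-\nu(\nu-A)^{-1}1$.

### 5.2 The choice of the leader

Theorem 1.2 shows that controlling the optimality system does not solve the hierarchical problem beyond the threshold. Part (iii) shows that no change of leader repairs this while keeping the state near $y_*$. The theorem does not exclude reaching zero, with a true equilibrium, along a different trajectory.

### 5.3 Further questions

We do not know whether the upper bounds in Theorem 1.5 hold for disjoint follower sets. Section 4.1 relies on a single dominant unstable direction, which we have not established for neutral leaders.

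For a bounded leader, Theorem 1.3 allows initial states and targets as large as a small multiple of $\mu^{1/11}$. We have not tried to optimize this exponent.

## Appendix A – Estimates of the boundary layer

**Lemma A.1.** *The following hold as $\nu\to\infty$ and $R\to\infty$.*

*(a) $\|E_\nu\|_{L^2(0,1)}\to0$ and $\omega(R)=o(R)$.*

*(b) If $\overline{\mathcal O}\subset(0,1)$, then*

$$
\log\|E_\nu\|_{L^2(\mathcal O)}\sim-d_a\sqrt\nu,\qquad\omega(R)\le(1+o(1))\,\ell_1Td_a^{-2}\log^2R.
$$

*(c) In case (ii) of Theorem 1.5,*

$$
\|E_\nu\|_{L^2(\mathcal O)}\asymp\nu^{-1/(4-2\gamma)},\qquad\omega(R)\le CR^{(4-2\gamma)/(5-2\gamma)}.
$$

*Proof.* The first assertion in (a) follows from the strong convergence of $\nu(\nu-A)^{-1}$ to the identity. The second follows because $\limsup\omega(R)/R\le C\|E_\nu\|$ for every $\nu$.

For (b) and (c), use the variable $s(x)=\int_0^xa^{-1/2}$ and put $\bar s=s(1)$. Then

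$$
(az_x)_x=z_{ss}+\frac{a'}{2\sqrt a}z_s.
$$

By (1.2), $x^{-K}a$ is nonincreasing, so $s\le\frac2{2-K}\frac x{\sqrt a}$. Hence

$$
0\le\frac{a'}{2\sqrt a}\le\frac{1-2n}s\le\frac1s,\qquad n=\frac{1-K}{2-K}.\tag{A.1}
$$

Let $\mathrm K_n$ and $\mathrm I_0$ be the modified Bessel functions, and let $W$ be the multiple of $r^n\mathrm K_n(r)$ with $W(0)=1$. The function $W$ is positive and decreasing, solves $W''+\frac{1-2n}rW'=W$, and satisfies $\log W(r)\sim-r$. The function $\mathrm I_0$ is increasing, solves $\mathrm I_0''+\frac1r\mathrm I_0'=\mathrm I_0$, and satisfies $\log\mathrm I_0(r)=r+O(\log(2+r))$. We claim that

$$
\max\big\{W(\sqrt\nu s),\,e^{-\sqrt\nu(\bar s-s)}\big\}\le E_\nu\le e^{-\sqrt\nu s}+\frac{\mathrm I_0(\sqrt\nu s)}{\mathrm I_0(\sqrt\nu\bar s)}.\tag{A.2}
$$

By (A.1), each function on the left satisfies $(az_x)_x\ge\nu z$ and is at most $1$ at the endpoints. The right side satisfies the opposite inequalities. The maximum principle gives (A.2).

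In case (b), the upper bound is $e^{-(d_a+o(1))\sqrt\nu}$ or smaller, uniformly on $\mathcal O$. Apply the lower bound on subintervals where $\min(s,\bar s-s)$ is arbitrarily close to $d_a$. This proves the asymptotic formula. To bound $\omega$, choose $\nu=(\beta\log R/d_a)^2$ with $\beta>1$, and let $\beta\downarrow1$.

In case (c), $s=\frac2{2-\gamma}x^{1-\gamma/2}$. By scaling, both $W(\sqrt\nu s)$ and $e^{-\sqrt\nu s}$ have $L^2(\mathcal O)$ norm of order $\nu^{-1/(4-2\gamma)}$. The last term in (A.2) is exponentially small on $\mathcal O$. To bound $\omega$, choose $\nu=R^{(4-2\gamma)/(5-2\gamma)}$. ∎

## Appendix B – Well-posedness of the state equation

Fix $y_0\in H^1_a$ and $f\in L^2(Q)$. For $m\in C([0,T])$, solve $z_t-\ell(m(t))Az=f$ with $z(0)=y_0$. By (2.1), the map $m\mapsto\langle z\rangle$ is continuous on $C([0,T])$ and has bounded range in $H^1(0,T)$. Schauder's theorem gives a solution $y\in X$ of $\mathcal P(y)=f$.

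If $y$ and $\tilde y$ are two solutions, then (2.1) gives

$$
\|(y-\tilde y)(t)\|\le C\int_0^t\|A\tilde y\|\,\|y-\tilde y\|\,ds.
$$

They coincide by Gronwall's lemma. Thus $y\mapsto(y(0),\mathcal P(y))$ is bijective.

The linear map $y\mapsto\langle y\rangle$ is compact from $X$ into $C([0,T])$. Hence the bijection is $C^2$, and its derivative is a compact perturbation of the isomorphism

$$
\theta\mapsto\big(\theta(0),\ \theta_t-\ell(\langle y\rangle)A\theta\big).
$$

The same Gronwall argument shows that the derivative is injective, so it is invertible. The inverse function theorem now gives the diffeomorphism property used in Section 2.
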